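# A Short Proof of the Guarantees for Estimator Selection with Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the main theorem of Malek and Chiappa, which gives correctness and sample complexity guarantees for two bandit algorithms that select a causal effect estimator. We derive the guarantees for both algorithms from one inequality, with no case analysis on the best arm and no imported bandit lemma. The underlying confidence sequence follows from the triangle inequality. The theorem cannot be proved word for word, because its nuisance exponent and its general sample count are false as published. We give counterexamples and prove the corrected theorem with the original thresholds. We also recover the published exponent under a condition that the published confidence sequence itself requires.

## 1 Introduction

A causal effect can often be estimated in several ways. Malek and Chiappa [9] treat the search for the estimator with the lowest cost-weighted asymptotic variance as best-arm identification. Their Theorem 1 gives a confidence sequence for each variance. Their main result, Theorem 3, uses it to analyze two algorithms, CS-LUCB and CS-SE.

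Our proof rests on one observation. If an algorithm has not stopped, and $w$ is the largest half-width among the intervals it is about to update, then those intervals and the optimal value all fit in a window of length less than $4w$. Hence some interval is still wide, and it remains only to count how often this can happen.

This argument applies to any valid confidence sequence. The one in [9] is not valid in general, so we also replace it. Section 5 shows why our statements must differ from the published ones.

**Related Work.** Successive Elimination is due to Even-Dar et al. [3] and LUCB to Kalyanakrishnan et al. [7]. The simplest LUCB analysis we know is that of Jamieson and Nowak [6], which [9] follows. It introduces the midpoint of the two best values, classifies arms relative to it, and relies on a case-by-case lemma from [7]. Huang et al. [5] also argue through the midpoint. In [6, 9], elimination needs a second proof. Our Lemma 1 removes the midpoint, the classification, the cases and the second proof.

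We take the idea of tracking the wider interval from the UGapE algorithm of Gabillon et al. [4]; see also Kaufmann and Koolen [8]. These works bound the gap of the sampled arm in terms of its own width. Our contribution is a direct bound for all candidate arms at once, which is what lets it cover elimination too.

First-order error bounds for plug-in variances are standard in double machine learning [2], and Wu et al. [11] discuss why such variances are not doubly robust. The exponential inequality behind our Theorem 2 comes from Bercu and Touati [1].

## 2 Background

### 2.1 Definitions

**Estimators.** There are $K\ge2$ asymptotically linear estimators of an effect $\tau$. Estimator $k$ has cost $c_k>0$, nuisance $\eta_k$, and influence function $\psi_k(W,\eta_k)-\tau$, with mean zero and finite variance $\sigma_k^2$. Its *value* is $\mu_k=c_k\sigma_k^2$. We drop $k$ when discussing one estimator.

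**Gaps.** Let $\mu_{(1)}\le\mu_{(2)}$ be the two smallest values. Given $\epsilon\ge0$ and $\delta\in(0,1)$, put
$$\Delta_k=(\mu_k\vee\mu_{(2)})-\mu_{(1)},\qquad g_k=\Delta_k\vee\epsilon,\qquad \theta_k=\frac{\Delta_k}4\vee\frac\epsilon2,$$
and assume $g_k>0$. In [9] the best estimator has gap zero, so our convention only strengthens the bounds. An index $k$ is *$\epsilon$-optimal* if $\mu_k\le\mu_{(1)}+\epsilon$. An algorithm is *$(\epsilon,\delta)$-PAC* if it returns such an index with probability at least $1-\delta$.

**Updates.** An *update* draws a fixed-size batch of i.i.d. observations for one estimator and divides it equally between two folds. Sample complexity is measured in updates. After $n$ updates, the first fold gives $\hat\eta_n$. The second has size $N_n\ge n$, empirical mean $\mathbb E_n$ and empirical variance $\operatorname{var}_n$. The variance estimate is $\hat\sigma_n^2=\operatorname{var}_n\psi(W,\hat\eta_n)$.

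The hypotheses of [9] are as follows.

**Assumption 1.** We have $|\tau|\le\tilde\tau$ and $|\psi(W,\eta')-\psi(W,\eta)|\le L\|\eta'-\eta\|$ for all $W,\eta'$. Each of the following boundaries holds simultaneously over $n$ with probability at least $1-\alpha$:
$$\|\hat\eta_n-\eta\|\le u_n^\eta,\qquad |(\mathbb E_n-\mathbb E)\psi(W,\eta)|\le u_n^{(1)},\qquad |(\mathbb E_n-\mathbb E)\psi^2(W,\eta)|\le u_n^{(2)}.$$

We abbreviate
$$r_n=Lu_n^\eta,\qquad b_n=u_n^{(2)}+(u_n^{(1)})^2+2\tilde\tau u_n^{(1)},\qquad \ell_n=\log\frac{2n(n+1)}\alpha .$$
The boundaries have *exponents* $\nu_\eta,\nu_1,\nu_2>0$ if, for every estimator, each is $O(n^{-\nu}\log(nK/\delta))$ with its respective exponent $\nu$.

### 2.2 The published claims

Theorem 1 of [9] asserts that $b_n+2r_n^2$ is a valid half-width for $\hat\sigma_n^2$. With these widths, Theorem 3 of [9, Appendix E.1] makes three claims about both algorithms.

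1. They are $(\epsilon,\delta)$-PAC.
2. If $B_k(n,\delta')$ bounds the $n$th width of estimator $k$ with probability at least $1-\delta'$, they use at most $\sum_k\min\{n:B_k(n,\delta/K)\le\theta_k\}$ samples.
3. Their sample complexity is
$$O\Big(\sum_k g_k^{-1/\nu}\Lambda_k^{p/\nu}\Big),\qquad \Lambda_k=1\vee\log\frac{K}{\delta g_k^{1/\nu}},\tag{1}$$
with $p=1$ and $\nu=\min\{2\nu_\eta,\nu_1,\nu_2\}$.

## 3 Confidence Sequences

In general the width needs a term linear in the nuisance error.

**Theorem 1.** *Under Assumption 1, with probability at least $1-3\alpha$, for all $n$,*
$$|\hat\sigma_n^2-\sigma^2|\le\beta_n:=b_n+r_n(2\hat\sigma_n+r_n)\le 2b_n+2\sigma r_n+4r_n^2 .$$

Call the variance *flat* with constant $M$ if
$$|\operatorname{var}\psi(W,\eta')-\sigma^2|\le M\|\eta'-\eta\|^2\quad\text{for all }\eta'.$$
The published width requires flatness. Indeed, suppose that $\alpha<1/3$, that $b_n\to0$, and that $b_n+2r_n^2$ is valid for every nuisance estimator allowed by Assumption 1. Take $\hat\eta_n\equiv\eta'$ and $u_n^\eta\equiv\|\eta'-\eta\|$. The law of large numbers then gives flatness with $M=2L^2$.

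Conversely, flatness yields a second-order width with no further tail assumption. We use the next result only to recover the exponent $2\nu_\eta$.

**Theorem 2.** *Suppose Assumption 1 holds and the variance is flat with constant $M$. Put $v_n=\hat\sigma_n^2+\beta_n$. With probability at least $1-4\alpha$, the bounds of Theorem 1 hold and, for all $n$,*
$$|\hat\sigma_n^2-\sigma^2|\le\beta_n':=2b_n+M(u_n^\eta)^2+2(v_n+1)r_n^2+\frac{2\ell_n}{N_n}.$$

## 4 Bandit Algorithms

After $n$ updates, estimator $k$ reports an interval $m_k(n)\pm w_k(n)$ for $\mu_k$, such as $c_k\hat\sigma_{k,n}^2\pm c_k\beta_{k,n}$. Widths in this section thus include the costs. We write $m_k,w_k$ for the current values.

> Update every estimator once and set $S=[K]$. In each round, pick $l\in\arg\min_{k\in S}m_k$ and apply one of the following rules.
>
> **CS-LUCB.** Pick $j\in\arg\min_{k\ne l}(m_k-w_k)$. If $m_l+w_l\le m_j-w_j+\epsilon$, return $l$. Otherwise set $A=\{l,j\}$.
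>
> **CS-SE.** Remove from $S$ each $k\ne l$ with $m_k-w_k\ge m_l+w_l$. If $S=\{l\}$ or $\max_{k\in S}w_k\le\epsilon/2$, return $l$. Otherwise set $A=S$.
>
> Then update every member of $A$.

The stopping test printed in Algorithm 3 of [9] interchanges the two indices and reverses the sign of $\epsilon$. We use the usual LUCB test, on which the proof in [9] relies.

A *sampling round* is a round that does not return. The *single-update version* of either algorithm updates only one widest member of $A$, as in [4]. Let $\mathcal C$ be the event that $|m_k(n)-\mu_k|\le w_k(n)$ for all $k,n$.

**Lemma 1.** *On $\mathcal C$, in every sampling round, $\max_{i\in A}w_i>\theta_k$ for all $k\in A$.*

**Theorem 3.** *On $\mathcal C$, the following hold for both algorithms.*

*(a) Any returned index is $\epsilon$-optimal. If all widths tend to zero, an index is returned.*

*(b) Let $T_k\ge1$ be integers with $w_k(n)\le\theta_k$ for all $n\ge T_k$. There are at most $\sum_k(T_k-1)$ sampling rounds, so CS-LUCB makes at most $2\sum_kT_k$ updates. The single-update versions make at most $\sum_kT_k$ updates, and for this $w_k(T_k)\le\theta_k$ suffices.*

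*(c) Let $x_n=n^{-\nu}\log^p(nK/\delta)$ with $\nu,p>0$, and let $C\ge\max_kg_k$. If $w_k(n)\le Cx_n$ for all $k$ whenever $x_n\le1$, then the number of updates satisfies (1), with a constant depending only on $C,\nu,p$.*

Combining this with Section 3 gives the corrected main theorem. In it, constants may depend on the costs, on $L,M,\tilde\tau$, on the boundary constants and exponents, and on upper bounds for $\epsilon$ and the variances.

**Corollary 1.** *Suppose every estimator satisfies Assumption 1 with $\alpha=\delta/(3K)$ and boundaries tending to zero. Use the widths of Theorem 1.*

1. *Both algorithms are $(\epsilon,\delta)$-PAC.*
2. *Suppose the $B_k$ are deterministic and $\mathbb P(w_k(n)\le B_k(n,\delta'))\ge1-\delta'$ for all $n,\delta'$. With probability at least $1-2\delta$, the bounds of Theorem 3(b) hold with $T_k=\min\{n:B_k(n,\delta/K)\le\theta_k\}$. For the versions that update all of $A$, this part assumes nonincreasing widths.*
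3. *If the boundaries have exponents $\nu_\eta,\nu_1,\nu_2$, then both algorithms satisfy (1) with probability at least $1-\delta$, for $p=1$ and $\nu=\min\{\nu_\eta,\nu_1,\nu_2\}$.*

*If all variances are flat with known $M$, use $\alpha=\delta/(4K)$ and the widths of Theorem 2. The same conclusions then hold with $p=2$ and $\nu=\min\{2\nu_\eta,\nu_1,\nu_2,1\}$.*

Monotonicity in part 2 can always be arranged by reporting the narrowest interval seen so far. The cap $\nu\le1$ is inactive unless all variances vanish, because the central limit theorem otherwise forces $\nu_1\le1/2$.

If $\psi(W,\eta)$ is sub-Gaussian, then it and its square are sub-exponential. Bernstein's inequality [10, Section 2.8] bounds the deviations of their empirical means by $O(\sqrt{\ell_n/n}+\ell_n/n)$, each with failure probability at most $2e^{-\ell_n}$. These probabilities sum over $n$ to $\alpha$, so we may take $\nu_1=\nu_2=1/2$. For flat variances and $\nu_\eta\ge1/4$, we obtain the complexity $\sum_kg_k^{-2}$ up to logarithms, which is the final assertion of the published theorem.

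## 5 Counterexamples to the Published Claims

The proof of Theorem 1 in [9] replaces $\mathbb E_n[(2\psi-\mathbb E_n[\hat\psi+\psi])^2]$ by $\mathbb E_n[(\psi-\hat\psi)^2]$, where $\psi=\psi(W,\eta)$ and $\hat\psi=\psi(W,\hat\eta_n)$. At $\hat\eta_n=\eta$, the first quantity is $4\operatorname{var}_n\psi$ and the second is zero. No other proof or algorithm can restore the resulting exponent.

**Proposition 1.** *For every $a\in(0,1/2)$, there is a family of distributions satisfying Assumption 1, with bounded $\psi$ and common boundaries of exponents $\nu_\eta=a$ and $\nu_1=\nu_2=1/2$, such that:*

*(i) For one member, the width $b_n+2r_n^2$ almost surely fails infinitely often.*

*(ii) For each small $\epsilon>0$, the family gives two instances with $K=2$ and the following property. Any algorithm that on both returns an $\epsilon$-optimal index within $N$ observations, with probability at least $3/4$, has $N\ge\epsilon^{-1/a}/2$.*

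For $a=1/4$ and $\delta=1/8$, the published bound is $\epsilon^{-2}$ up to logarithms, while order $\epsilon^{-4}$ is necessary. Corollary 1 attains this order up to logarithms.

The remaining corrections are needed even when the published intervals are valid.

**Proposition 2.** *Let $\epsilon>0$ and let $T\ge3$ be an integer. Each of the following occurs with valid deterministic widths of the published form, taking $B_k=w_k$ and $T_k$ as in Corollary 1.*

*(i) The widths are nonincreasing and $\sum_kT_k=T+K-1$, but CS-SE makes $KT$ updates and CS-LUCB makes $K+2(T-1)$.*

*(ii) The widths are not monotone and $\sum_kT_k=3$, but both algorithms take $T-1$ sampling rounds.*

*(iii) The published exponent is $\nu=1/2$, but both algorithms make at least $16\epsilon^{-2}\log^4(K/\delta)$ updates.*

Thus the published sum counts rounds rather than updates, and it needs control of the later widths. Squaring the nuisance boundary also squares its logarithm.

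## References

[1] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 2008.

[2] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 2018.

[3] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[4] V. Gabillon, M. Ghavamzadeh, and A. Lazaric. Best arm identification: A unified approach to fixed budget and fixed confidence. *NeurIPS*, 2012.

[5] R. Huang, M. M. Ajallooeian, C. Szepesvári, and M. Müller. Structured best arm identification with fixed confidence. arXiv:1706.05198, 2017.

[6] K. Jamieson and R. Nowak. Best-arm identification algorithms for multi-armed bandits in the fixed confidence setting. *CISS*, 2014.

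[7] S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. *ICML*, 2012.

[8] E. Kaufmann and W. M. Koolen. Monte-Carlo tree search by best arm identification. arXiv:1706.02986, 2017.

[9] A. Malek and S. Chiappa. Asymptotically best causal effect identification with multi-armed bandits. *NeurIPS*, 2021, with supplement.

[10] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[11] H. Wu, L. Shao, et al. Why is the double-robust estimator for causal inference not doubly robust for variance estimation? arXiv:2511.17907, 2025.

## A Delayed Proofs

### A.1 Proofs from Section 3

**Proof of Theorem 1.** Work on the event that the three boundaries hold. Put $\phi=\psi(W,\eta)-\tau$ and $s_n^2=\operatorname{var}_n\phi$. The identity
$$s_n^2-\sigma^2=(\mathbb E_n-\mathbb E)\psi^2(W,\eta)-(\mathbb E_n\phi)^2-2\tau\,\mathbb E_n\phi$$
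gives $|s_n^2-\sigma^2|\le b_n$.

Empirical standard deviation is a seminorm dominated by the supremum norm, so $|\hat\sigma_n-s_n|\le r_n$. Hence $|\hat\sigma_n^2-s_n^2|\le r_n(2\hat\sigma_n+r_n)$, which proves the first inequality. For the second, use $\hat\sigma_n\le\sigma+\sqrt{b_n}+r_n$ and $2r_n\sqrt{b_n}\le b_n+r_n^2$. ∎

**Proof of Theorem 2.** Fix $n$ and condition on the first fold. Put $d=\psi(W,\hat\eta_n)-\psi(W,\eta)$ and $Z=\phi d$.

For real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$. This follows from $z-z^2/2\le\log(1+z)$ when $z\ge0$, and from $e^z\le1+z+z^2/2$ when $z\le0$. Consequently $\mathbb Ee^{Z-Z^2/2}\le e^{\mathbb EZ+\mathbb EZ^2/2}$, and likewise for $-Z$. Multiplying over the second fold and applying Markov's inequality gives
$$2|(\mathbb E_n-\mathbb E)Z|\le\mathbb E_nZ^2+\mathbb EZ^2+2\ell_n/N_n\tag{2}$$
except with probability $2e^{-\ell_n}$. So (2) and the three boundaries hold for all $n$ with probability at least $1-4\alpha$.

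On this event, $|d|\le r_n$, $\sigma^2\le v_n$, and
$$\mathbb E_n\phi^2=s_n^2+(\mathbb E_n\phi)^2\le(\hat\sigma_n+r_n)^2+b_n=v_n.$$
Expanding the variances gives
$$\hat\sigma_n^2-s_n^2=[\operatorname{var}(\phi+d)-\sigma^2]+2(\mathbb E_n-\mathbb E)Z-2\,\mathbb E_n\phi\,\mathbb E_nd+[\operatorname{var}_nd-\operatorname{var}d].$$
In absolute value, the four terms are at most $M(u_n^\eta)^2$, $2v_nr_n^2+2\ell_n/N_n$, $b_n+r_n^2$, and $r_n^2$. Adding $|s_n^2-\sigma^2|\le b_n$ completes the proof. ∎

### A.2 Proofs from Section 4

**Proof of Lemma 1.** An eliminated index has $\mu_k\ge\mu_l$, and $l$ is kept. Thus $S$ always contains an optimal index. Put $w=\max_{i\in A}w_i$. We have
$$w>\epsilon/2\qquad\text{and}\qquad m_k<m_l+2w\quad(k\in A).$$
For CS-SE these follow from the failed stopping test and the survival of $k$. For CS-LUCB both follow from $0\le m_j-m_l<2w-\epsilon$.

In either algorithm, the lowest left endpoint among the intervals of $S$ is attained in $A$. It is at least $m_l-w$ and at most $\mu_{(1)}$. Therefore
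$$\mu_k\le m_k+w<m_l+3w\le\mu_{(1)}+4w\qquad(k\in A).$$
Since $|A|\ge2$, also $\mu_{(2)}<\mu_{(1)}+4w$. Hence $\Delta_k<4w$ for every $k\in A$. ∎

**Proof of Theorem 3.** (a) When CS-LUCB stops, every $k\ne l$ satisfies
$$\mu_l\le m_l+w_l\le m_k-w_k+\epsilon\le\mu_k+\epsilon.$$
When CS-SE stops, take an optimal $k\in S$. Either $k=l$, or $\mu_l\le m_l+\epsilon/2\le m_k+\epsilon/2\le\mu_k+\epsilon$. Termination follows from (b), since vanishing widths make each $T_k$ finite.

(b) Charge each sampling round to a widest member $k$ of $A$. By Lemma 1 its width exceeds $\theta_k$, so its update count lies in $\{1,\dots,T_k-1\}$. That count then increases, so $k$ is charged at most $T_k-1$ times. In a single-update version only the charged estimator is updated, so its count cannot pass any $n$ with $w_k(n)\le\theta_k$.

(c) Write $n=(y\Lambda_k^p/g_k)^{1/\nu}$. For $y\ge1$,
$$\log\frac{nK}\delta\le\Lambda_k\Big(1+\frac{p+\log y}\nu\Big),\qquad\text{so}\qquad x_n\le\frac{g_k}y\Big(1+\frac{p+\log y}\nu\Big)^p.$$
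The last expression is at most $g_k/(4C)\le1$ for all $y\ge y_0(C,\nu,p)$. Thus from $T_k=\lceil(y_0\Lambda_k^p/g_k)^{1/\nu}\rceil$ updates onward, *every* estimator has width at most $g_k/4\le\theta_k$.

By (b), CS-LUCB makes at most $2\sum_kT_k$ updates. In CS-SE all members of $A$ have the same count, so Lemma 1 prevents the count of $k$ from passing $T_k$. Summing gives (1), where rounding is absorbed because $g_k\le C$. ∎

**Proof of Corollary 1.** By a union bound, the conclusions of Theorem 1, or of Theorem 2 in the flat case, hold for all estimators with probability at least $1-\delta$. On this event $\mathcal C$ holds and the widths tend to zero, so Theorem 3(a) gives part 1.

A second union bound gives $w_k(T_k)\le\theta_k$ for all $k$ except with probability $\delta$. Theorem 3(b) then gives part 2.

For part 3, suppose $x_n\le1$. In the general case all three boundaries are $O(x_n)$, so $\beta_n=O(x_n)$. In the flat case $(u_n^\eta)^2$, $b_n$ and $\ell_n/N_n$ are $O(x_n)$, while $v_n\le\sigma^2+2\beta_n=O(1)$. Hence $\beta_n'=O(x_n)$. Apply Theorem 3(c). ∎

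### A.3 Proofs from Section 5

**Proof of Proposition 1.** For $t\in[0,1/2]$, let $P_t$ be the law of $W=(R,X)$, where $R$ and $X$ are independent $\pm1$ variables with means $0$ and $t$. Each update adds one observation to each fold. Let $\bar X_n$ be the mean of $X$ on the first fold and $\bar R_n$ the mean of $R$ on the second. Set
$$\eta=1+t^{2a},\qquad\hat\eta_n=1+(\bar X_n\vee0)^{2a},\qquad\psi(W,\eta')=\eta'R\quad(\eta'\in[1,2]).$$
The estimator $\hat\eta_n\bar R_n$ of $\tau=0$ has influence function $\eta R$, so $\sigma^2=\eta^2$. It is even Neyman orthogonal, since $\mathbb E\psi(W,\eta')=0$ for all $\eta'$.

Put $e_n=\sqrt{2\ell_n/n}$. Hoeffding's inequality and the bound $|x^{2a}-y^{2a}|\le|x-y|^{2a}$ for $x,y\ge0$ give Assumption 1 with
$$L=1,\quad\tilde\tau=0,\quad u_n^\eta=e_n^{2a},\quad u_n^{(1)}=2e_n,\quad u_n^{(2)}=0.$$

(i) Take $t=0$. By the law of the iterated logarithm, almost surely $\bar X_n\ge n^{-1/2}$ infinitely often and $\bar R_n^2=o(n^{-a})$. Along those $n$,
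$$\hat\sigma_n^2-\sigma^2=\hat\eta_n^2(1-\bar R_n^2)-1\ge(2-o(1))n^{-a}.$$
The published width is $4e_n^2+2e_n^{4a}=o(n^{-a})$.

(ii) Take unit costs, $t=\epsilon^{1/(2a)}\le1/2$, and the instances $(P_0,P_t)$ and $(P_t,P_0)$. The gap is $2\epsilon+\epsilon^2>\epsilon$. The event of returning index 1 within $N$ observations therefore has probability at least $3/4$ in the first instance and at most $1/4$ in the second.

We have $\mathrm{KL}(P_0\|P_t)=-\frac12\log(1-t^2)\le t^2$ and $\mathrm{KL}(P_t\|P_0)\le\chi^2(P_t\|P_0)=t^2$. By the chain rule, the laws of the first $N$ steps have divergence at most $Nt^2$. Pinsker's inequality gives $1/2\le\sqrt{Nt^2/2}$, that is, $N\ge\epsilon^{-1/a}/2$. ∎

**Proof of Proposition 2.** Take $\psi_k\equiv0$ and $c_k=L=1$. All nonnegative boundaries are valid, $m_k=\mu_k=0$, and $\theta_k=\epsilon/2$. With positive widths, CS-SE eliminates nothing, and the CS-LUCB pair always contains a widest interval. In (i) and (ii), set $u^\eta=u^{(1)}=0$ and let $u^{(2)}$ be the desired width.

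(i) Let $w_k(n)=\epsilon/(2n)$, except that $w_1(n)=2\epsilon$ for $n<T$. Both algorithms take exactly $T-1$ sampling rounds, which gives the stated counts.

(ii) Take $K=2$. Let $w_k(n)=\epsilon/(2n)$ for $n\ge T$ and $w_k(n)=2\epsilon$ for $n<T$, except that $w_1(1)=w_2(2)=\epsilon/2$. Then $T_1=1$ and $T_2=2$, but both algorithms stop only at count $T$.

(iii) Let $u_n^\eta=n^{-1/4}\log(nK/\delta)$ and $u^{(1)}=u^{(2)}=0$. Stopping requires some width $2n^{-1/2}\log^2(nK/\delta)$ to be at most $\epsilon/2$. This forces $n\ge16\epsilon^{-2}\log^4(K/\delta)$. ∎
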